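\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\CC{\mathbb C}
\def\CN{\mathcal{CN}}
\def\V{\mathcal V}
\def\F{\mathcal F}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of the Logarithmic Capacity Gap for Layered Fading Relay Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $K$ sources reach a $K$-antenna destination in $D$ hops, through layers of $K$ single-antenna relays, and that all links undergo i.i.d.\ Rayleigh fast fading known only to the destination. Kolte and \"Ozg\"ur showed that compress-and-forward comes within $K\log D+K$ of the sum-capacity of this Gaussian network. Their proof rests on the noisy network coding theorem.

We give a short proof that uses no coding theorem. A relay $q$ hops from the destination quantizes at $q$ times the noise level, and the destination decodes one layer at a time. The analysis is a union bound for a single hop, together with one inequality for MIMO capacities. It gives the slightly smaller gap $K\log D$.
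\end{abstract}

\section{Introduction}

A relay that forwards a description of its observation also forwards its noise, so each layer of such relays costs some rate. With quantization at the noise level, the general results of \cite{ADT11,LKEC11} bound the total cost by a quantity linear in the number of nodes. Coarser quantization can do much better, as Chern and \"Ozg\"ur showed for the diamond network \cite{CO12}.

Kolte and \"Ozg\"ur \cite{KO13} studied a network with $D$ hops, $K$ nodes per layer, and i.i.d.\ Rayleigh fast fading known only to the destination. They let every relay quantize at $D-1$ times the noise level and obtained a gap of $K\log D+K$. Their proof, which also underlies the journal version \cite{KOE15}, starts from the noisy network coding theorem \cite{LKEC11}. It bounds the two terms of that theorem over all cuts for a single $K$-antenna source, and then passes to $K$ separate sources. The construction and analysis of the code are left to \cite{LKEC11}, where a long message is repeated over many blocks and decoded jointly across all blocks and relays.

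This paper proves the same result directly. We let the quantization level of a relay equal its distance from the destination. A node $\ell$ hops away can then use the rate $C/K-\log\ell$, where $C$ is the cutset bound, and checking this involves only one hop. The sources are treated like any other layer, so no reduction from a single source is needed. Each quantizer returns the nearest point of a Poisson process, so covering and binning reduce to a ratio of volumes of balls. The additive $K$ disappears as a by-product.

The ingredients have precedents. Binning at the relays with backward, layer-by-layer decoding is due to Raja and Viswanath \cite{RV10}, who derive the conditions for each hop from noisy network coding. A single hop is the decentralized processing problem of \cite{SSSK08}. Hong and Caire \cite{HC13} combined optimized quantization with successive decoding to get a logarithmic gap for virtual full-duplex relay channels. Hong, Mari\'c and Hui \cite{HMH15} compute symmetric rates for multihop networks with stage-dependent quantization levels. Our choice of rates is an explicit recursion of this kind. Poisson codebooks appear in \cite{AB10,LA18}, and in \cite{LAL25} for oblivious relaying. Lemma~\ref{lem:mimo} uses the argument behind Han's inequality \cite{H78}, and our use of information density goes back to Shannon \cite{S57}. What we contribute is the short, self-contained proof.

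A gap independent of $D$ is obtained in \cite{NNW11} by computation alignment. That strategy needs channel state information at the relays, which is not available here.

\section{Model and Preliminaries}\label{sec:model}

\subsection{Model}
The model is that of \cite{KO13}. There are layers $\V_0,\dots,\V_D$. Layer $\V_0$ consists of $K$ sources with independent uniform messages of rates $R_1,\dots,R_K$. Each of $\V_1,\dots,\V_{D-1}$ consists of $K$ causal full-duplex relays. All these nodes have one antenna and average power at most $P$. Layer $\V_D$ is a destination $d$ with $K$ antennas. At time $\tau$,
\[
Y_{\V_{i+1}}[\tau]=H_i[\tau]X_{\V_i}[\tau]+Z_{\V_{i+1}}[\tau],\qquad 0\le i<D .
\]
The entries of the $K\times K$ matrices $H_i[\tau]$ are $\CN(0,1)$, the noise entries are $\CN(0,\sigma^2)$, and all are independent. The fading, denoted collectively by $H$, is known to $d$ and to no other node. The sum-capacity $C_{sum}$ is the supremum of $\sum_jR_j$ over achievable rates.

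Replacing $P$ by $P/\sigma^2$, we take $\sigma^2=1$. Logarithms are natural.

\subsection{Preliminaries}
A cut is a set $\Omega$ of nodes not containing $d$. The cutset bound \cite[Theorem 15.10.1]{CT06} states that achievable rates satisfy
\begin{equation}\label{eq:cutset}
\sum_{j\in\Omega\cap\V_0}R_j\le I(X_\Omega;Y_{\Omega^c}\mid X_{\Omega^c},H)\quad\text{for all cuts }\Omega,
\end{equation}
for some input distribution that is independent of $H$ and meets the power constraints.

For an $s\times t$ matrix $A$ with i.i.d.\ $\CN(0,1)$ entries and for $\ell\ge1$, put
\[
C_\ell(s,t)=\EE\log\det\Big(I+\frac P\ell AA^\dagger\Big),
\]
with value $0$ if $st=0$. This is the mutual information, given the fading, between $t$ i.i.d.\ $\CN(0,P)$ inputs and $s$ outputs with noise variance $\ell$. We write $C=C(K,K)=C_1(K,K)$ for the ergodic capacity of the $K\times K$ channel \cite{T99}.

\begin{lemma}\label{lem:mimo}
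If $0\le\rho\le C/K-\log\ell$, then
\[
C_\ell(s,t)\ge(s+t-K)\rho\qquad\text{for all }0\le s,t\le K .
\]
\end{lemma}
\begin{proof}
Let $V_1,\dots,V_K$ be the outputs of such a channel with $t$ inputs and $K\times t$ fading matrix $A$. Then $C_\ell(s,t)=h(V_1,\dots,V_s|A)-s\log(\pi e\ell)$. The increments $h(V_s|V_1,\dots,V_{s-1},A)$ are nonincreasing in $s$, because the outputs are exchangeable and conditioning reduces entropy. So $C_\ell(s,t)$ is concave in $s$ and vanishes at $s=0$. It is symmetric in $s$ and $t$, since $\det(I+BB^\dagger)=\det(I+B^\dagger B)$ for every matrix $B$. Hence
\[
C_\ell(s,t)\ge\frac{st}{K^2}\,C_\ell(K,K)\ge\frac{st}{K}\,\rho\ge(s+t-K)\rho .
\]
The second step uses $C_\ell(K,K)\ge C-K\log\ell$, and the third uses $(K-s)(K-t)\ge0$.
\end{proof}

\section{Line Network}\label{sec:line}
The case $K=1$ explains the choice of parameters. This section is informal, and the proof does not depend on it.

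Suppose that the destination can recover an index of rate $r'$ from the relay $\ell-1$ hops away. That relay quantizes a block of length $n$ with distortion $\ell-1$ and sends a random label of the quantization point. Noise and distortion add up to $\ell$, so the point lies at distance about $\sqrt{n\ell}$ from the noiseless signal. The destination therefore looks for a codeword of the preceding node that has a correctly labeled point within this distance of its noiseless signal.

A wrong codeword can pass this test in two ways. It may be close to the true quantization point, which has probability about $e^{-nC_\ell(1,1)}\le e^{-n(C-\log\ell)}$. Otherwise, one of the roughly $(\ell/(\ell-1))^n$ other points near it must carry the right label, and each does so with probability $e^{-nr'}$. The preceding node can thus use the rate
\[
\min\Big\{C-\log\ell,\ \ r'-\log\frac{\ell}{\ell-1}\Big\}.
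\]
When $r'=C-\log(\ell-1)$, both terms equal $C-\log\ell$. Starting from $C$ on the last hop, we reach $C-\log D$ at the source. For general $K$, each relay of a layer can be fooled in either of these two ways, and Lemma~\ref{lem:mimo} handles all the combinations.

\section{Layered Network with Multiple Relays}\label{sec:layered}

\begin{theorem}\label{thm:main}
For all $K,D\ge1$ and $P>0$, the network of Section~\ref{sec:model} satisfies
\[
C(K,K)-K\log D\le C_{sum}\le C(K,K).
\]
The lower bound is achieved by compress-and-forward, with equal source rates and with the relays in $\V_i$ quantizing at $D-i$ times the noise level. The upper bound equals the cutset bound on the sum-rate.
\end{theorem}

This contains Theorem 1 of \cite{KO13}, whose lower bound is $C(K,K)-K\log D-K$.

\subsection{Upper bound}\label{subsec:upper}
For $\Omega=\V_0$, the right side of \eqref{eq:cutset} is at most $\EE\log\det(I+AQA^\dagger)$, where $A$ is the fading matrix of the first hop and $Q=\EE[X_{\V_0}X_{\V_0}^\dagger]$. Giving the columns of $A$ independent random signs does not change its law. Averaging over the signs and using the concavity of $\log\det$, we may replace $Q$ by its diagonal, which is at most $PI$. Thus the cutset bound on the sum-rate, and with it $C_{sum}$, is at most $C$.

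Conversely, take i.i.d.\ $\CN(0,P)$ inputs and a cut with $m_i$ nodes in $\V_i$, so that $m_D=0$. By Lemma~\ref{lem:mimo}, the right side of \eqref{eq:cutset} is
\[
\sum_{i=0}^{D-1}C_1(K-m_{i+1},m_i)\ge\sum_{i=0}^{D-1}(m_i-m_{i+1})\frac CK=m_0\frac CK .
\]
So the rates $R_j=C/K$ satisfy \eqref{eq:cutset}, and the cutset bound on the sum-rate is exactly $C$.

\subsection{Achievability}\label{subsec:ach}
Number the hops from the destination: hop $\ell$ has its \emph{senders} in $\V_{D-\ell}$ and its \emph{receivers} in $\V_{D-\ell+1}$. The receivers of hop $1$ are the antennas of $d$. We may assume that $C>K\log D$. Fix $\eta>0$ so small that the rates
\begin{equation}\label{eq:rates}
r_\ell=\frac CK-\log\ell-\ell\eta,\qquad 1\le\ell\le D,
\end{equation}
are positive. For block length $n$, put $M_\ell=\lceil e^{nr_\ell}\rceil$.

\paragraph*{Encoding}
Each sender of hop $\ell$ has $M_\ell$ codewords in $\CC^n$ with i.i.d.\ $\CN(0,P)$ entries. A source sends the codeword indexed by its message.

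Each receiver of hop $\ell\ge2$ has a quantization codebook. This is a homogeneous Poisson process in $\CC^n$ with, on average, one point per ball of radius $\sqrt{n(\ell-1)}$. Its points carry independent uniform labels from $\{1,\dots,M_{\ell-1}\}$. On observing $y\in\CC^n$, the relay finds the nearest point $\hat y$. In the next block it sends the codeword indexed by the label of $\hat y$. For $\ell=1$ we set $\hat y=y$. All codebooks are independent.

\paragraph*{The quantization error}
Let a receiver of hop $\ell$ observe $y=u+z$, where $u$ is fixed and $z\sim\CN(0,I_n)$, and put $\xi=\hat y-u$. For $\ell\ge2$, the Poisson process is invariant under rigid motions, so $\hat y-y$ is isotropic and independent of $z$, with a law that does not depend on $u$. Moreover,
\[
\PP\big(\|\hat y-y\|^2>x\,n(\ell-1)\big)=\exp(-x^n),\qquad x>0,
\]
so $\|\hat y-y\|^2/n\to\ell-1$ in probability. Given $\hat y-y$, its inner product with $z$ is centered with variance $\|\hat y-y\|^2$, and is therefore $o(n)$ in probability. Hence, for every $\ell\ge1$, the vector $\xi$ is isotropic, its law does not depend on $u$, and $\|\xi\|^2/n\to\ell$ in probability.

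For the analysis only, rescale $\xi$ to a vector $g\sim\CN(0,\ell I_n)$ by giving it an independent length with the appropriate law. Call $(\xi,g)$ \emph{typical} if both lengths lie within $\epsilon_n\sqrt n$ of $\sqrt{n\ell}$. We choose $\epsilon_n\to0$ so slowly that this has probability tending to $1$.

\paragraph*{Decoding}
Say that the receiver \emph{accepts} $v\in\CC^n$ if the ball of radius $\sqrt n(\sqrt\ell+\epsilon_n)$ around $v$ contains a point with the same label as $\hat y$. For $\ell=1$, we require instead that the ball contain $y$. The destination can run this test itself once it knows the label.

For a tuple $w$ of $K$ sender indices, let $u_k(w)\in\CC^n$ be the noiseless signal that $w$ would produce at receiver $k$. The destination can compute it from $H$. Say that $w$ \emph{passes} if receiver $k$ accepts $u_k(w)$ for every $k$. For $\ell=1,2,\dots,D$ in turn, the destination finds the unique tuple that passes in hop $\ell$, and declares an error if there is none or more than one. For $\ell<D$, this tuple gives the labels needed in hop $\ell+1$. For $\ell=D$, it gives the messages.

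\medskip
We analyze one receiver, and then one hop. Fix $\ell$, let $\phi$ be the density of $\CN(0,\ell I_n)$, and put $\rho=r_\ell+\eta$. By \eqref{eq:rates}, this $\rho$ satisfies the hypothesis of Lemma~\ref{lem:mimo}, and
\begin{equation}\label{eq:step}
\rho=r_{\ell-1}-\log\frac{\ell}{\ell-1}\qquad\text{if }\ell\ge2 .
\end{equation}

\begin{lemma}\label{lem:one}
If $(\xi,g)$ is typical, then $u$ is accepted, and for every $v\in\CC^n$,
\[
\PP(v\text{ is accepted}\mid\xi,g)\le e^{o(n)}\left[\frac{\phi(g+u-v)}{\phi(g)}+e^{-n\rho}\right].
\]
The term $o(n)$ does not depend on $u$, $v$, $\xi$ or $g$.
\end{lemma}
\begin{proof}
The ball around $u$ contains $\hat y=u+\xi$, so $u$ is accepted.

Suppose that the ball around $v$ contains $\hat y$. Since $\|g-\xi\|\le2\epsilon_n\sqrt n$, we get
\[
\|g+u-v\|\le\sqrt n(\sqrt\ell+3\epsilon_n)\le\|g\|+4\epsilon_n\sqrt n .
\]
Hence $\phi(g+u-v)/\phi(g)\ge e^{-o(n)}$, and the first term alone gives the bound.

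Otherwise, acceptance requires that $\ell\ge2$ and that the ball contain another point with the label of $\hat y$. Given $z$, $g$, $\hat y$ and its label, the other points form a labeled Poisson process of the original intensity outside the ball of radius $\|\hat y-y\|$ around $y$. The expected number of suitable points is therefore at most
\[
\frac1{M_{\ell-1}}\left(\frac{(\sqrt\ell+\epsilon_n)^2}{\ell-1}\right)^{n}\le e^{-n\rho+o(n)},
\]
by \eqref{eq:step}.
\end{proof}

\begin{lemma}\label{lem:hop}
When the tests of hop $\ell$ use the true labels, the transmitted tuple is the only one that passes, with probability tending to $1$ as $n\to\infty$.
\end{lemma}
\begin{proof}
The transmitted tuple $w$ is determined upstream. It is independent of the codewords, fading, noise and quantizers of this hop, so we may fix it. Write $u_k=u_k(w)$. Given $H$ and all codewords, the receivers act independently, and the law of each pair $(\xi_k,g_k)$ is always the same. These pairs are thus independent of one another, of $H$ and of the codewords. With probability tending to $1$ they are all typical, and then $w$ passes.

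Let $\F$ consist of $H$, the transmitted codewords of this hop, and the $K$ pairs. Take a tuple $w'$ that differs from $w$ exactly on a set $T\ne\emptyset$ of senders, and put $v_k=u_k(w')$. Its codewords on $T$ are independent of $\F$. Given these codewords and $\F$, the $K$ tests are independent. When all pairs are typical, we multiply the $K$ bounds of Lemma~\ref{lem:one}, expand the product, and average over these codewords. This gives
\begin{equation}\label{eq:pass}
\PP(w'\text{ passes}\mid\F)\le e^{o(n)}\sum_{S}e^{-n\rho(K-|S|)-\iota(S,T)},
\end{equation}
where $S$ ranges over all sets of receivers and
\[
\iota(S,T)=\log\frac{\prod_{k\in S}\phi(g_k)}{\EE\big[\prod_{k\in S}\phi(u_k+g_k-v_k)\,\big|\,\F\big]} .
\]

Regard $(u_k+g_k)_{k\in S}$ as the output of a Rayleigh channel with noise variance $\ell$. The numerator is the density of this output given $H$ and all inputs. The denominator is its density given $H$ and the inputs outside $T$. So $\iota(S,T)$ is an information density: it depends on $w'$ only through $T$, and it is a sum of $n$ i.i.d.\ integrable terms with mean $C_\ell(|S|,|T|)$. By the law of large numbers and Lemma~\ref{lem:mimo}, with probability tending to $1$,
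\[
\iota(S,T)\ge n(|S|+|T|-K)\rho-n\eta/2\quad\text{for all }S,T .
\]
On this event, every term of the sum in \eqref{eq:pass} is at most $e^{-n|T|\rho+n\eta/2}$. The number of tuples $w'$ with a given $T$ is $(M_\ell-1)^{|T|}\le e^{n|T|(\rho-\eta)}$. Since $|T|\ge1$, the conditional probability that some wrong tuple passes is at most $4^Ke^{-n\eta/2+o(n)}$, which tends to $0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Only the lower bound remains. If the conclusion of Lemma~\ref{lem:hop} holds in all $D$ hops, then by induction on $\ell$ the destination recovers every label and every message. The error probability, averaged over the codebooks, therefore tends to $0$.

To meet the power constraint, build the code for a power $P'<P$, and let a node stay silent if its codeword has energy above $nP$. Each of the $KD$ transmitted codewords has i.i.d.\ $\CN(0,P')$ entries, so this changes the outcome with vanishing probability. Now fix a realization of the codebooks whose error probability is at most the average.

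The hops do not interfere with one another, so $B$ successive message tuples can be pipelined through the network in $B+D-1$ blocks. This multiplies the error probability by at most $B$ and gives the sum-rate $Kr_D\,B/(B+D-1)$. Let $n\to\infty$, and then let $B\to\infty$, $\eta\to0$ and $P'\to P$. As $C$ is continuous in the power, $C_{sum}\ge C-K\log D$. \hfill$\square$

\paragraph*{Remark}
For a reader who takes noisy network coding as given, as \cite{KO13} does, Lemma~\ref{lem:mimo} reduces the lower bound to one display. Use i.i.d.\ $\CN(0,P)$ inputs and Gaussian quantization noise of variance $\ell-1$ at the receivers of hop $\ell$. Put $c_\ell=C/K-\log\ell$, and assume $c_D>0$. Let a cut contain $b_\ell$ senders of hop $\ell$, with $b_0=0$. The multi-source form of \cite[Theorem 1]{LKEC11} requires the total rate of its $b_D\geq1$ sources to be less than
\begin{align*}
&\sum_{\ell=1}^DC_\ell(K-b_{\ell-1},b_\ell)-\sum_{\ell=2}^Db_{\ell-1}\log\frac{\ell}{\ell-1}\\
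&\ \ge\sum_{\ell=1}^D(b_\ell-b_{\ell-1})c_\ell-\sum_{\ell=2}^Db_{\ell-1}(c_{\ell-1}-c_\ell)=b_Dc_D .
\end{align*}
Every source can thus use any rate below $c_D$. The proof above does not use this remark.

\section{Concluding Remarks}
For the layered Rayleigh network with fading known only to the destination, the logarithmic gap follows from a calculation on one hop. Matching the quantization level to the distance from the destination makes hop $\ell\ge2$ cost $\log(\ell/(\ell-1))$ per node, and these costs add up to $\log D$. We do not claim that the resulting gap $K\log D$ is the smallest possible.

\end{document}
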